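# The Approximability of Structural Entropy: An Effective-Edge Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural entropy is a widely used objective for hierarchical clustering, graph pooling and graph structure learning. It is minimized in practice by greedy heuristics, and known guarantees cover only special graphs. We ask whether it can be approximated within a constant factor on all weighted graphs, and show that the answer depends on whether the height of the encoding tree is bounded. For height $K$, we give a randomized polynomial-time algorithm with ratio $O(\min\{K,\log\log n\})$. It thresholds a message-passing operator and searches only among clusters spanned by the surviving effective edges. Conversely, assuming the Unique Games Conjecture, for every constant $C$ there is a height at which a $C$-approximation is NP-hard, and with unrestricted height every constant factor is NP-hard. Edge weights are essential to this barrier: on unweighted graphs, our algorithm achieves one absolute constant at all heights.

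## 1 Introduction

Structural entropy (Li and Pan, 2016) measures how many bits are needed to describe one step of a random walk when vertices are addressed through a hierarchy, called an encoding tree. A tree of small entropy captures the community structure of a graph at several resolutions. Such trees are used for hierarchical clustering (Pan et al., 2021), pooling (Wu et al., 2022) and graph structure learning (Zou et al., 2023).

Finding a good encoding tree is poorly understood. On an $n$-vertex graph, every tree has entropy between $1$ and $\log n$, so the ratio $\log n$ is trivial. Standard partitioning tools lose either a factor that grows with $n$ or a square root of the conductance. Both losses are severe for an objective with such a small range.

On the algorithmic side, trees are usually built by greedy merging and compression (Li and Pan, 2016; Pan et al., 2021). On the theoretical side, constant factors are known for a shifted objective on expander-like and well-clustered graphs (Pan et al., 2025). These works leave open whether a constant factor is possible in general. To our knowledge, no $o(\log n)$ ratio has been published even for height two, and no result excludes a constant ratio.

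We resolve this question with a construction that has a parallel in the generalization theory of graph neural networks. Wang et al. (2026) threshold an aggregation matrix and take the number of surviving *effective edges* as its structural complexity. In their account, more effective edges give smoother representations at the price of higher complexity, and structural entropy serves as a surrogate for that complexity. Borrowing their term, we construct an operator that is smooth with few effective edges, and use it to minimize structural entropy. Our proofs do not rely on their theorems.

Our contributions are as follows.

1. We construct a message-passing operator whose effective edges represent every cluster with only a constant-factor increase in boundary (Theorem 1 and Lemma 3).
2. We obtain a constant-factor approximation for every fixed height on all weighted graphs. At all heights, the ratio is $O(\log\log n)$, and it is $O(1)$ on unweighted graphs (Theorem 2 and Corollary 1).
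3. Under the Unique Games Conjecture, we prove that the ratio must grow with the height, and that every constant ratio is NP-hard when the height is unrestricted (Theorem 3).

Section 2 gives definitions and reviews earlier work. Section 3 constructs the operator, Section 4 derives the algorithm, and Section 5 proves the lower bound. Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $G=(V,E,w)$ be an undirected graph on $n\ge4$ vertices, without loops or isolated vertices. Structural entropy is invariant under scaling of the weights, so we take them to be positive integers written in binary. Logarithms have base two.

| Notation | Description |
|---|---|
| $d_v$, $\mathrm{vol}(S)$ | weighted degree, and $\sum_{v\in S}d_v$ |
| $c$ | auxiliary nonnegative integer capacities on $E$ |
| $c(S,S')$, $\delta_c(S)$ | capacity between disjoint sets, and $c(S,V\setminus S)$ |
| $\alpha^-$, $u\vee v$ | parent of a tree node, and lowest common ancestor |
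| $(x)_+$, $[k]$ | $\max\{x,0\}$, and $\{1,\dots,k\}$ |

Degrees and volumes always refer to $w$, never to $c$.

### 2.2 Encoding Trees and Structural Entropy

An encoding tree $T$ is a rooted tree with leaf set $V$. We identify each node with the set of leaves below it and allow nodes with one child. Its structural entropy is

$$\mathcal H^T(G)=\sum_{\alpha\ne\text{root}}\frac{\delta_w(\alpha)}{\mathrm{vol}(V)}\log\frac{\mathrm{vol}(\alpha^-)}{\mathrm{vol}(\alpha)}.$$

Let $\mathcal H_K(G)$ be the minimum over trees of height at most $K$, and $\mathcal H_\infty(G)$ the unrestricted minimum. Telescoping along the tree path of each edge gives (Pan et al., 2021)

$$\mathrm{cost}(T):=\mathrm{vol}(V)\,\mathcal H^T(G)=\sum_{uv\in E}w_{uv}\,\kappa_T(uv),\qquad \kappa_T(uv)=\log\frac{\mathrm{vol}(u\vee v)^2}{d_ud_v}.$$

Since $\mathrm{vol}(u\vee v)\ge d_u+d_v$, we have $\kappa_T\ge2$ and $\mathcal H^T\ge1$.

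### 2.3 Approximation Theory for Hierarchical Clustering

Dasgupta (2016) introduced the costs $\sum_{uv}w_{uv}f(|u\vee v|)$. Charikar and Chatziafratis (2017) approximate them within

$$O\big(c_f\sqrt{\log n}\big),\qquad c_f=\max_k\frac{f(k)}{f(\lfloor k/2\rfloor)-f(\lfloor k/4\rfloor)}.$$

For logarithmic $f$ this is weaker than the trivial ratio. It also handles neither height constraints nor the normalization by degrees in $\kappa_T$.

Pan et al. (2021, 2025) study $\sum_{uv}w_{uv}\log\mathrm{vol}(u\vee v)$. This objective has the same minimizers as structural entropy, but it includes an additive shift that can dominate the entropy. Multiplicative guarantees therefore do not transfer.

Diffusion methods trade size for conductance (Andersen et al., 2006; Arora et al., 2010). If some set has volume $k$ and conductance $\phi$, one can find a set of volume $O(k^{1+\varepsilon})$ and conductance $O(\sqrt{\phi/\varepsilon})$ (Kwok and Lau, 2012; Oveis Gharan and Trevisan, 2012). A polynomial loss in size suits a logarithmic objective, but the square root does not. We therefore begin with a different propagation rule.

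## 3 Smoothness Induced by Saturated Message Passing

### 3.1 Total Variation as a Measure of Smoothness

Rounding a representation of small Dirichlet energy loses a square root, so we use its $\ell_1$ counterpart.

**Definition 1 (Total variation).** For $f:V\to\mathbb R^k$, let $\mathrm{TV}_c(f)=\sum_{uv\in E}c_{uv}\|f(u)-f(v)\|_1$.

The next lemma controls the effect of normalization.

**Lemma 1.** *If nonnegative vectors $a,b$ have sums $A\ge B>0$, then $B\,\|a/A-b/B\|_1\le2\sum_s(a_s-b_s)_+$.*

*Proof.* The left side equals $2B\sum_s(a_s/A-b_s/B)_+$, and $B/A\le1$. ∎

### 3.2 Impact of Saturation on Smoothness

In linear diffusion, an edge carries a message proportional to the difference between its endpoint values. In our rule it carries its capacity times the larger value, however small the difference is.

Fix capacities $c$, a source $s$ and a rational absorption rate $\lambda>0$. Let $R_1$ be the component of $s$ in the graph of positive-capacity edges. While $R_j\neq\emptyset$, define

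$$I_j(L)=\mathbf 1[s\in L]+\sum_{i<j}y_i\,c(L_i,L),\qquad y_j=\max_{\emptyset\ne L\subseteq R_j}\frac{I_j(L)}{c(L,R_j\setminus L)+\lambda\,\mathrm{vol}(L)}. \tag{1}$$

Let $L_j$ be a maximizer and put $R_{j+1}=R_j\setminus L_j$. Then $s\in L_1$, and connectivity gives $y_j>0$. Set $p_s=\lambda y_j$ on $L_j$ and $p_s=0$ outside $R_1$. For $\lambda=0$, set $p_s=\mathbf 1_{R_1}/\mathrm{vol}(R_1)$. Finally, let

$$\rho_s(v)=\sum_u c_{uv}\Big(\frac{p_s(u)}{p_s(v)}-1\Big)_+\quad\text{for }v\in R_1,$$

and let $\rho_s=0$ elsewhere.

**Theorem 1.** *The vector $p_s$ is computable in polynomial time and has the following properties.*

*(a) $\sum_vd_vp_s(v)=1$.*

*(b) If $s\in C$ and $\delta_c(C)\le\lambda\,\mathrm{vol}(C)$, then $p_s(s)\ge1/(2\,\mathrm{vol}(C))$.*

*(c) Every $f:V\to[0,\infty)$ satisfies $\sum_v\rho_s(v)f(v)\le\mathrm{TV}_c(f)+\lambda\sum_vd_vf(v)$.*

*Proof.* The case $\lambda=0$ is immediate, so let $\lambda>0$. Testing whether the ratio in (1) exceeds a given number is a minimum-cut problem, so binary search finds a maximizer. Each step multiplies the common denominator of the $y_i$ by an integer of polynomial length. The computation is therefore polynomial.

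For (a), sum the identities $I_j(L_j)=y_j\big(c(L_j,R_{j+1})+\lambda\,\mathrm{vol}(L_j)\big)$ over $j$. The terms $y_i\,c(L_i,L_j)$ cancel, leaving $1=\sum_j\lambda y_j\mathrm{vol}(L_j)$. For (b), take $L=C\cap R_1$ in the definition of $y_1$.

For (c), we first show that $y_{j+1}\le y_j$. Write $L=L_{j+1}$. Apply (1) to $L_j\cup L$ and subtract the identity for $L_j$. This gives

$$I_j(L)\le y_j\big(c(L,R_{j+2})-c(L_j,L)+\lambda\,\mathrm{vol}(L)\big).$$

Adding $y_j\,c(L_j,L)$ to both sides proves the claim.

Now let $F\subseteq V$ and $F_j=F\cap L_j$. Monotonicity and (1) give

$$\sum_{v\in F_j}\rho_s(v)=\sum_{i<j}c(L_i,F_j)\Big(\frac{y_i}{y_j}-1\Big)\le c(F_j,R_j\setminus F_j)-c(F_j,R_1\setminus R_j)+\lambda\,\mathrm{vol}(F_j).$$

Sum over $j$. An edge inside $F$ joining different layers appears once with each sign, and an edge leaving $F$ contributes at most its capacity. Hence $\sum_{v\in F}\rho_s(v)\le\delta_c(F)+\lambda\,\mathrm{vol}(F)$. Integrating over the level sets $F=\{f>\theta\}$ proves (c). ∎

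**Remark 1.** Part (c) controls the first power of the relative variation of $p_s$, which is what avoids the square root. The construction is a discrete analogue of weak inverse mean curvature flow and its logarithmic gradient estimate (Huisken and Ilmanen, 2001; Moser, 2007). Other nonlinear diffusions for clustering appear in Fountoulakis et al. (2020).

## 4 Approximation Based on Structural Complexity

### 4.1 Edge-Driven Structural Complexity

By Theorem 1(a), the matrix $(d_vp_s(v))_{s,v}$ is a row-stochastic aggregation matrix. Like Wang et al. (2026), we keep only its large entries. Our threshold depends on the degree.

**Definition 2 (Effective edge).** Given $c$ and $\lambda$, the pair $(s,v)$ is *effective at level $t$* if $d_v\le2^t$ and

$$d_vp_s(v)\ge\big(d_v/2^{t+1}\big)^5.$$

In a $d$-regular graph, a source has at most $(2^{t+1}/d)^5$ effective edges. This is polynomial in the size of a cluster of volume $2^t$, whatever $n$ is. The next lemma shows that these few edges suffice.

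**Lemma 2.** *Let $\mathrm{vol}(C)\le2^t$ and $\delta_c(C)\le\lambda\,\mathrm{vol}(C)\le2\delta_c(C)$. For $s,v\in C$ define attention weights*

$$f_s(v)=\frac{d_s\,p_s(v)^{1/4}}{Z_v},\qquad Z_v=\sum_{s\in C}d_s\,p_s(v)^{1/4}.$$

*Then $D:=\sum_{uv\in E,\ u,v\in C}c_{uv}\|f(u)-f(v)\|_1\le3\delta_c(C)$.*

*Proof.* Consider a positive-capacity edge inside $C$, named so that $Z_u\ge Z_v$. The values $p_s(u)$ and $p_s(v)$ vanish together. When they are positive, put $r_s=p_s(u)/p_s(v)$. Then $f_s(u)\le r_s^{1/4}f_s(v)$, and $r^{1/4}-1\le(r-1)/4$ gives

$$\|f(u)-f(v)\|_1=2\sum_s\big(f_s(u)-f_s(v)\big)_+\le\tfrac12\sum_sf_s(v)(r_s-1)_+.$$

Extend $f$ by zero outside $C$, so that $\mathrm{TV}_c(f)=D+\delta_c(C)$. Summing over edges and applying Theorem 1(c) to each $f_s$ yields

$$D\le\tfrac12\sum_{s,v}\rho_s(v)f_s(v)\le\tfrac12\big(D+\delta_c(C)+\lambda\,\mathrm{vol}(C)\big).$$

Rearranging proves the lemma. ∎

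**Lemma 3.** *Under the same assumptions, there is $\mu:V\to\mathbb R_{\ge0}^C$ with $\mathrm{TV}_c(\mu)\le7\delta_c(C)$ such that $\mu(v)$ is a probability vector for $v\in C$ and zero otherwise, and $\mu_s(v)>0$ only if $(s,v)$ is effective at level $t$.*

*Proof.* For $v\in C$, threshold the attention weights:

$$f'_s(v)=\Big(f_s(v)-\frac{d_s}{2\,\mathrm{vol}(C)}\Big)_+.$$

The vector $f'(v)$ has sum at least $1/2$. Let $\mu(v)$ be its normalization. Lemma 1 gives $\|\mu(u)-\mu(v)\|_1\le2\|f(u)-f(v)\|_1$ inside $C$. Thus $\mathrm{TV}_c(\mu)\le2D+\delta_c(C)\le7\delta_c(C)$.

Theorem 1(b) gives $Z_v\ge d_v2^{-(t+1)/4}$. If $f'_s(v)>0$, then $p_s(v)^{1/4}>Z_v/2^{t+1}$. Taking fourth powers shows that $(s,v)$ is effective. ∎

**Remark 2.** The assignment $\mu$ depends on the unknown cluster $C$, but the effective edges do not. A linear program over the effective edges can therefore compete with every cluster.

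### 4.2 Approximation Bound

Put $t(\alpha)=\lceil\log\mathrm{vol}(\alpha)\rceil$ and $t_0=t(V)$. For $0\le t\le t_0$ define

$$\ell_t(u)=\big(t+1-\lfloor\log d_u\rfloor\big)_+,\qquad c^t_{uv}=w_{uv}\big(\ell_t(u)+\ell_t(v)\big).$$

The capacity $c^t_{uv}$ is the price of separating $u$ and $v$ in a node of level $t$. We restrict $\lambda$ to zero and the powers of two in $[1/\mathrm{vol}(V),\,2\sum_ec_e^{t_0}]$. These polynomially many values include one that satisfies the hypothesis of Lemma 2 for each nonempty $C$ and each $c^t$.

Each vertex moves through *states* $(i,t)$ with $0\le i<K$, starting at $(0,t_0)$. We may assume $K\le n$. At state $(i,t)$, vertex $v$ has two kinds of action:

- It may take its private action $\mathrm{stop}_v$.
- If $i<K-1$, it may take an action $(t',s,\lambda)$ and move to $(i+1,t')$, provided that $(s,v)$ is effective at level $t'$ for capacities $c^t$ and rate $\lambda$.

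**Algorithm 1.**

1. Compute all effective edges.
2. Solve the following linear program. Each vertex $v$ sends one unit of flow from the initial state, through its permitted actions, to its stop actions. Let $x^{i,t}(v)$ be its vector of flows on the actions at $(i,t)$. Minimize $\sum_{i,t}\mathrm{TV}_{c^t}(x^{i,t})$.
3. Independently at each state, round the nonzero vectors as in Kleinberg and Tardos (2002). Normalize them, then repeatedly draw a uniform action and a uniform threshold in $[0,1]$. Give that action to every unassigned vertex whose entry exceeds the threshold.
4. Let each vertex follow its assigned actions. The vertices sharing their first $i$ actions form a node of depth $i$. Return this tree $\widehat T$.

#### 4.2.1 Approximation under Bounded Height

For an encoding tree $T$, let $\Gamma(T)=\sum_{\alpha\ne\text{root}}\delta_{c^{t(\alpha^-)}}(\alpha)$.

**Theorem 2.** *Algorithm 1 runs in expected polynomial time and returns a tree of height at most $K$. Every tree $T$ of height at most $K$ satisfies*

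$$\mathbb E\,\mathrm{cost}(\widehat T)\le70\,\Gamma(T)+\mathrm{vol}(V)\log K. \tag{2}$$

*In particular, $\mathbb E\,\mathcal H^{\widehat T}(G)\le561K\,\mathcal H_K(G)$.*

*Proof.* The running time and height follow from the construction.

We first bound the value of the program. Consider a non-root node $\alpha$ of $T$ whose parent has depth $i$. If $\alpha$ is a leaf, its vertex stops at state $(i,t(\alpha^-))$. Otherwise apply Lemma 3 to $\alpha$, with level $t(\alpha)$ and capacities $c^{t(\alpha^-)}$. At that state, put flow $\mu_s(v)$ on action $(t(\alpha),s,\lambda)$. These flows are feasible, and by the triangle inequality their value is at most $7\Gamma(T)$.

Next consider the rounding. It gives each vertex an action distributed according to its normalized vector. By induction on depth, $v$ visits $(i,t)$ with probability $\|x^{i,t}(v)\|_1$, and visits are independent of the rounding at that state.

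Take two normalized vectors $a,b$. The first draw that assigns either vertex assigns both with probability $\sum_s\min(a_s,b_s)/\sum_s\max(a_s,b_s)$. They therefore receive different actions with probability at most $\|a-b\|_1$. By Lemma 1, $u$ and $v$ first separate at $(i,t)$ with probability at most $2\|x^{i,t}(u)-x^{i,t}(v)\|_1$. Writing $t_e$ for the level of the state at which $e$ separates, we obtain

$$\mathbb E\sum_ec_e^{t_e}\le14\,\Gamma(T). \tag{3}$$

We now relate these prices to entropy. Each internal node of $\widehat T$ has a vector $p$: the vector $p_s$ of its last action, or $p\equiv1/\mathrm{vol}(V)$ at the root. If $u$ lies in an internal node $\alpha$ of depth $i$, set $Y_i(u)=\mathrm{vol}(\alpha)p(u)$. Otherwise set $Y_i(u)=0$. Theorem 1(a) gives $\sum_ud_uY_i(u)\le\mathrm{vol}(V)$.

If $uv$ separates at $(i,t)$, Definition 2 gives

$$\log\frac{\mathrm{vol}(u\vee v)}{d_u}=\log\frac1{d_up(u)}+\log Y_i(u)\le5\ell_t(u)+\log\sum_{i'<K}Y_{i'}(u). \tag{4}$$

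This also holds at the root. Sum (4) with weights $w_{uv}$ over both endpoints of every edge. By Jensen's inequality, the last terms total at most $\mathrm{vol}(V)\log K$. Together with (3), this proves (2).

Finally, an edge $uv$ leaves at most $2K$ nodes of $T$, and their parents lie within $u\vee v$. Each contributes at most $w_{uv}(\kappa_T(uv)+6)\le4w_{uv}\kappa_T(uv)$ to $\Gamma(T)$. Hence $\Gamma(T)\le8K\,\mathrm{cost}(T)$, and the last claim follows from $\mathcal H_K\ge1$. ∎

#### 4.2.2 Approximation under Arbitrary Height

**Corollary 1.** *Uniformly over $K\le\infty$, the entropy $\mathcal H_K$ has a randomized polynomial-time approximation with ratio $O(\log\log n)$ on weighted graphs and $O(1)$ on unweighted simple graphs.*

*Proof.* Let $T$ be optimal.

*Weighted graphs.* Put $J=\lceil\log\log n\rceil$. If $K\le J+2$, apply Theorem 2. Otherwise run the algorithm with height $J+2$. It suffices to find $T'$ of that height with $\Gamma(T')=O(J)\,\mathrm{cost}(T)$.

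For $0\le j\le J$, round $\log d_v$ up to a randomly shifted grid of spacing $2^j$, obtaining $b_j(v)$. Let the partition $Q_j$ group vertices that have the same $b_j$ and the same highest ancestor in $T$ of volume at most $2^{b_j+2^j}$. The part containing $v$ has volume at most $d_v2^{2^{j+1}}$.

An edge $uv$ with $\kappa=\kappa_T(uv)\le2^j$ is cut by $Q_j$ only if $b_j(u)\ne b_j(v)$. Since $|\log d_u-\log d_v|\le\kappa$, every edge is cut with probability at most $\kappa/2^j$.

Form $T'$ by refining successively by $Q_J,\dots,Q_0$ and then into singletons. After the refinement by $Q_j$, the edge is separated with probability at most $2\kappa/2^j$. For $j<J$, it then contributes $O(w_{uv}(2^j+\kappa))$ to $\Gamma(T')$ at that depth. For $j=J$, it contributes $O(w_{uv}(2^J+e_u+e_v))$, where

$$e_u=\Big(\log\frac{\mathrm{vol}(V)}{nd_u}\Big)_+,\qquad\sum_ud_ue_u\le\mathrm{vol}(V).$$

At the singletons it contributes $O(w_{uv}\kappa)$. Thus each depth contributes $O(\mathrm{cost}(T))$ in expectation.

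*Unweighted graphs.* Order the neighbors $v_1,v_2,\dots$ of $u$ by increasing $u\vee v_j$, and put $S_j=d_u+d_{v_1}+\dots+d_{v_j}$. Then

$$\sum_j2^{-\kappa_T(uv_j)}\le d_u\sum_j\Big(\frac1{S_{j-1}}-\frac1{S_j}\Big)\le1.$$

By convexity, $\sum_j\kappa_T(uv_j)\ge d_u\log d_u$. Hence $\sum_ud_u\log d_u\le2\,\mathrm{cost}(T)$, and so $\sum_{uv}\log\mathrm{vol}(u\vee v)\le\frac32\mathrm{cost}(T)$.

Give node $\alpha$ the rank $\lfloor\log(t(\alpha)+1)\rfloor$. Obtain $T'$ by merging each internal node into its parent whenever their ranks agree. Lowest common ancestors keep their ranks, and the ranks of internal nodes now decrease strictly along paths. Since $c^t\le2(t+1)$, a geometric sum gives $\Gamma(T')=O(\mathrm{cost}(T))$.

It remains to remove the term $\log K$. Effective pairs have $p_s(v)\ge2^{-5(t+1)}$, so a node of $\widehat T$ at level $t$ has volume at most $2^{5(t+1)}$. The right side of (4) can therefore be replaced by $5\ell_t(u)+4\log d_u$. The added terms total at most $8\,\mathrm{cost}(T)$. ∎

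## 5 Hardness Caused by Unbounded Height

Algorithm 1 pays for an edge again at each depth. We now show that on weighted graphs, some growth of the ratio is unavoidable.

A unique game is a bipartite graph with a permutation of $[k]$ on each edge. A labeling satisfies an edge if the permutation matches the labels of its endpoints. The Unique Games Conjecture (UGC; Khot, 2002) states that for every $\gamma>0$ there is $k$ for which it is NP-hard to distinguish games where a $1-\gamma$ fraction of edges can be satisfied from games where at most a $\gamma$ fraction can. The graph may be taken unweighted and left-regular (Khot et al., 2007).

**Theorem 3.** *Assume the UGC. For every $C\ge1$ there is $K$ such that, given a graph with polynomially bounded integer weights and a threshold $\tau$, it is NP-hard to distinguish $\mathcal H_K(G)\le\tau$ from $\mathcal H_\infty(G)>C\tau$.*

The proof has three steps. We show that it is hard to share one cut among several levels. We encode this problem in a clustering objective based on set unions. Finally, we realize set sizes as logarithms of volumes.

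### 5.1 Nested Cuts

A *nested instance* with $R$ levels consists of:

- a finite probability space $(Z,\nu)$ and a random pair $(z,z')$ with both marginals $\nu$;
- increasingly coarse partitions of $Z$, with classes $[z]_1\subseteq\dots\subseteq[z]_R$;
- prescribed values $\chi_i(z)\in\{0,1,*\}$ that depend only on $[z]_i$.

A solution is $F=(F_1,\dots,F_R)$, where $F_i(z)\in\{0,1\}$ depends only on $[z]_i$. Define

$$\mathrm{cut}(F)=\Pr[F(z)\ne F(z')],\qquad\mathrm{err}(F)=\Pr\big[\exists i:\chi_i(z)\notin\{*,F_i(z)\}\big].$$

We use the Majority Is Stablest theorem (Mossel et al., 2010, Theorem 4.4) in the following form. Fix a finite probability space, $\varepsilon\in(0,1)$ and $\delta>0$. There are $D,\iota>0$ such that every $[0,1]$-valued function $g$ on a power of that space, with all degree-$D$ influences at most $\iota$, satisfies

$$\mathbb E[g(x)(1-g(x'))]\ge\Pr[X\le t<X']-\delta. \tag{5}$$

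Here $x'$ resamples each coordinate of $x$ with probability $\varepsilon$, the standard Gaussians $X,X'$ have correlation $1-\varepsilon$, and $\Pr[X\le t]=\mathbb Eg$.

If $\mathbb Eg\in[\zeta,1-\zeta]$, the Gaussian probability is at least $c_\zeta\sqrt\varepsilon$ for some $c_\zeta>0$. To see this, require $X\in[t-\sqrt\varepsilon,t]$ and require the independent standard Gaussian component of $X'$ to exceed $|t|+2$.

**Lemma 4.** *Assume the UGC. For every $M$ there are $R$ and rational $\beta,\eta\in(0,1)$ for which it is NP-hard to distinguish the following cases.*

*Yes: some solution has $\mathrm{err}(F)=0$ and $\mathrm{cut}(F)\le\beta$.*

*No: every solution with $\mathrm{err}(F)\le\eta$ has $\mathrm{cut}(F)\ge M\beta$.*

*All probabilities in the instance have a polynomially bounded common denominator.*

The proof combines the square-root phenomenon of Raz (2011) with a long-code reduction in the style of Khot et al. (2007) and Manokaran et al. (2008).

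*Proof.* Let $R=q\ge(70M)^2$ be a large perfect square. For $y\in\mathbb Z_{2q}^R$, let $\mu_y$ be the product distribution on $\{0,1\}^R$ whose $i$th bit has mean $s^2/(s^2+(q-s)^2)$, where $s$ is the cyclic distance from $y_i$ to $0$. Draw $y$ uniformly and put $y'=y+\sigma$, with $\sigma$ uniform in $\{0,1\}^R$. We need two facts.

First,

$$d_{\rm TV}(\mu_y,\mu_{y'})\le4/\sqrt q. \tag{6}$$

Indeed, the square roots of the two probabilities of a bit form the unit vector along $(q-s,s)$. One step moves this vector by at most $4/q$. The product distributions thus have Hellinger affinity at least $1-8R/q^2$, which gives (6).

Second, suppose that $P_i(y)\in\{0,1\}$ depends only on $y_i,\dots,y_R$, equals $0$ when $y_i=0$, and equals $1$ when $y_i=q$. Then

$$\Pr[P(y)\ne P(y')]\ge1-\Big(1-\frac1{4q}\Big)^R>\frac15. \tag{7}$$

To see this, condition on the coordinates of $(y,\sigma)$ after $i$. The function $P_i(\cdot,y'_{>i})$ changes value between some $r$ and $r+1$. If $y_i=r$, one of the two values of $\sigma_i$ causes disagreement at level $i$. So level $i$ disagrees with conditional probability at least $1/(4q)$, and (7) follows.

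*Construction.* Let $\zeta=1/(100q)$ and $\eta=(2q)^{-R}/20$. Choose a sufficiently small rational $\varepsilon$, and put $p=\varepsilon\sqrt q\le1/2$ and $\beta=7\varepsilon$. Take $D,\iota$ that work in (5) for every $\mu_y$ with $\delta=c_\zeta\sqrt\varepsilon/2$. Finally, take a unique game with sufficiently small $\gamma\le\varepsilon$.

An element of $Z$ is a triple $(b,y,x)$. Here $b$ is the right endpoint of a random edge, $y$ is uniform, and the $R\times k$ matrix $x$ has independent columns with law $\mu_y$. Its level-$i$ class records $b$, $y_{\ge i}$ and rows $i,\dots,R$ of $x$. Set $\chi_i=0$ if $y_i=0$, $\chi_i=1$ if $y_i=q$, and $\chi_i=*$ otherwise.

To sample a pair, choose a left vertex $a$, two independent neighbors $b,b'$, and a uniform $y$. Then perform one of two tests.

- *Shift, with probability $p$.* Draw $y'$ as above. Draw the column pairs of $(x,x')$ independently from a maximal coupling of $\mu_y$ and $\mu_{y'}$.
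- *Noise, with probability $1-p$.* Put $y'=y$, draw $x$, and obtain $x'$ by resampling each column with probability $\varepsilon$.

Output $(b,y,x)$ and $(b',y',x')$, with the columns permuted along $ab$ and $ab'$ respectively.

*Yes case.* Let $F(b,y,x)$ be the column indexed by the label of $b$. Then $\mathrm{err}(F)=0$, and (6) gives $\mathrm{cut}(F)\le4p/\sqrt q+\varepsilon+2\gamma\le\beta$.

*No case.* Suppose that $\mathrm{err}(F)\le\eta$ and $\mathrm{cut}(F)<p/10$. Let $g_{a,y,i}(x)$ be the average of $F_i(b,y,\cdot)$ over neighbors $b$ of $a$, evaluated at the correspondingly permuted $x$. Its mean depends only on $a$ and $y_{\ge i}$. Let $P_{a,i}(y)$ be this mean rounded to $\{0,1\}$. Each of the following events has probability at most $1/10$ over $a$.

1. *Some $g_{a,y,i}$ has a degree-$D$ influence above $\iota$.* In that event, by convexity, an $\iota/2$ fraction of the neighbors have influence at least $\iota/2$ at the matching coordinate. Each $b$ has at most $2DR(2q)^R/\iota$ such coordinates over all $(y,i)$. If the event had probability above $1/10$, labeling each $b$ by a random such coordinate would satisfy a fraction of edges bounded below independently of $\gamma$.
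2. *Event 1 does not occur, but some mean lies in $[\zeta,1-\zeta]$.* By (5), the noise test then separates the pair with conditional probability at least $(2q)^{-R}c_\zeta\sqrt\varepsilon/2$. Since $\mathrm{cut}(F)=O_q(\varepsilon)$, this event has probability $O_q(\sqrt\varepsilon)$.
3. *Some $P_{a,i}$ violates a prescribed value.* The conditional error is then at least $(2q)^{-R}/2=10\eta$.

For every remaining $a$, inequality (7) applies to $P_a$. At each endpoint of the pair, $F$ differs from $P_a$ with probability at most $R\zeta=1/100$. The shift test therefore gives

$$\mathrm{cut}(F)\ge p\cdot\tfrac7{10}\big(\tfrac15-\tfrac1{50}\big)>p/10,$$

a contradiction. Since $p/10\ge M\beta$, the lemma follows. ∎

### 5.2 Coverage Cost

Suppose that each vertex of a weighted graph carries a set $A_v$. Write $A(S)=\bigcup_{v\in S}A_v$ and define

$$\mathrm{cov}(T)=\sum_{uv}w_{uv}\big(2|A(u\vee v)|-|A_u|-|A_v|\big).$$

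Encoding the levels of a nested instance requires paths along which the sets grow. These paths have a cost even in the Yes case. To keep that cost from hiding the gap, we share the same paths among $J$ scales.

**Lemma 5.** *Given $M,R,\beta,\eta$, there are constants $J,N$ and a polynomial-time reduction from nested instances to graphs of total weight at most $2N$, whose sets have union $[JN]$, with the following properties. In the Yes case, some tree of height $N+1$ has $\mathrm{cov}(T)\le6JN$. In the No case, every tree has $\mathrm{cov}(T)\ge MJN/4$.*

*Proof.* Choose $\theta\le\eta/(8R)$ with $1/\theta$ an integer, and set

$$J=\lceil12R/\beta\rceil,\qquad L_j=(2R/\theta)^j\quad(j\in[J]),\qquad N=2RL_J,\qquad\Lambda=\frac1{\beta J}\le1.$$

*Construction.* At each scale $j$, divide the times $0,\dots,N-1$ into *blocks* of length $2RL_j$. Divide the second half of each block into $R$ consecutive *bands* of length $L_j$. A band $I$ starting at time $h$ has a *palette*, consisting of the integers in $(J(h+L_j/2),\,J(h+L_j)]$.

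A sample $\omega$ consists of independent elements $z_B\sim\nu$, one for each block, and independent uniform palette colors $\xi_I^0,\xi_I^1$, two for each band. For $0\le h\le N$, the vertex $v_h(\omega)$ records $h$ and exactly the following information:

- the element $z_B$, if the second half of $B$ starts after time $h$;
- both colors of each band that starts after time $h$;
- if $h$ lies in the $i$th band $I$ of a block $B$, the class $[z_B]_i$, together with both colors of $I$ when $\chi_i(z_B)=*$, and only the color $\xi_I^{\chi_i(z_B)}$ otherwise.

In the last case we say that this single color is *displayed*. The set of $v_h(\omega)$ is $[Jh]$ together with its displayed colors. Its size lies between $Jh$ and $J(h+1)$.

There are two kinds of edges.

- For each $h\in[N]$, a *path edge* joins $v_{h-1}(\omega)$ and $v_h(\omega)$, with weight equal to the probability of that pair.
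- For each block $B$, starting at time $g$, a *cross edge* joins $v_g(\omega)$ and $v_g(\omega')$, with weight $\Lambda$ times the probability of that pair. Here $\omega'$ replaces $z_B$ by its partner $z'_B$ in the nested instance.

Discard loops. The total weight is at most $2N$. There are constantly many blocks, so the graph has polynomial size.

*Yes case.* For the $i$th band $I$ of $B$, define the key $k_I=\xi_I^{F_i(z_B)}$. Since $\mathrm{err}(F)=0$, this key is determined by $v_h(\omega)$ whenever $h\le\max I$, and it equals any color displayed for $I$.

For each $h$, group the vertices of times at most $h$ by their keys $(k_I)_{\max I\ge h}$. These clusters form a tree of height $N+1$. Palettes of finished bands lie in $[Jh]$, so a time-$h$ cluster has a union of size at most $J(h+1)$.

Each path edge therefore costs at most $3J$ per unit weight. A cross edge at scale $j$ lies in a cluster of time $g$ if $F(z_B)=F(z'_B)$, and it always lies in a cluster of time $g+2RL_j$. Its expected cost per unit weight is at most $2J+4\beta JRL_j$. Hence

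$$\mathrm{cov}(T)\le3JN+\sum_j\frac{\Lambda N}{2RL_j}(2J+4\beta JRL_j)\le6JN.$$

*No case.* Fix any tree. Among vertices with $|A_v|\le t$, call $u$ and $v$ *$t$-equivalent* if $|A(u\vee v)|\le t$. This is an equivalence relation whose classes are tree nodes with unions of size at most $t$. Put

$$r_h=\big(|A(v_{h-1}\vee v_h)|-J(h+1)\big)_+.$$

The path edges cost at least $\sum_h\mathbb Er_h$.

Fix a block $B$ of scale $j$ starting at $g$, and write $L=L_j$. For its $i$th band $I$, choose a time $h_i$ uniformly in the first half of $I$, and put $t_i=J(h_i+1+\theta L)$. Set $F_i=0$ if the union of the $t_i$-class of $v_{h_i}(\omega)$ contains $\xi_I^0$, and set $F_i=1$ otherwise. Once everything except $z_B$ is fixed, $F_i$ depends only on $[z_B]_i$. Thus $F$ is a random solution of the nested instance.

If $\chi_i=0$, then $\xi_I^0$ is displayed and $F_i=0$. If $\chi_i=1$, the vertex $v_{h_i}$ does not depend on $\xi_I^0$. The union of its class contains $[Jh_i]$, which is disjoint from the palette. It therefore contains at most $J(1+\theta L)\le2J\theta L$ of the $JL/2$ palette colors. Consequently $\mathbb E\,\mathrm{err}(F)\le4\theta R\le\eta/2$. Markov's inequality and the No condition give

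$$\mathbb E\,\mathrm{cut}(F)\ge M\beta/2. \tag{8}$$

Call $\omega$ *broken* if, for some $i$, the vertices $v_g(\omega)$ and $v_{h_i}(\omega)$ are not $t_i$-equivalent. Then some $h$ with $g<h\le h_i$ has $r_h>J(h_i-h+\theta L)$. For given $\omega$ and $h$, this requires $r_h>J\theta L$ and allows at most $\min\{r_h/J,\,2RL\}$ times $h_i$ in the block. Each time is selected with probability at most $2/L$. Hence

$$\Pr[\omega\text{ is broken}]\le\frac{2\Phi_B}{JL},\qquad\Phi_B=\sum_{h\in B,\ h>g}\mathbb E\,\varphi_j(r_h),$$

where $\varphi_j(r)=\min\{r,\,2JRL_j\}\,\mathbf 1[r>J\theta L_j]$.

Call a cross edge of $B$ *high* if the union at its lowest common ancestor has size above $J(g+RL)$. A high edge costs at least $JRL$ per unit weight. If $X_B$ is the total cost of the cross edges of $B$, the probability of a high edge is at most $X_B/(\Lambda JRL)$.

Suppose that neither $\omega$ nor $\omega'$ is broken and that their cross edge is not high. Then $v_{h_i}(\omega)$ and $v_{h_i}(\omega')$ are $t_i$-equivalent for every $i$, so $F(z_B)=F(z'_B)$. By (8),

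$$\frac{M\beta}2\le\frac{4\Phi_B}{JL}+\frac{X_B}{\Lambda JRL},\qquad\text{and therefore}\qquad\frac{MRL}2\le\frac{\Phi_B}3+X_B. \tag{9}$$

Finally, $\sum_j\varphi_j(r)\le3r$. The last nonzero term is at most $r$, and the earlier ones sum to at most $2r$ because $2JRL_j=J\theta L_{j+1}$. Summing (9) over all blocks at all scales gives

$$\frac{MJN}4\le\sum_h\mathbb Er_h+\sum_BX_B\le\mathrm{cov}(T).\qquad∎$$

### 5.3 From Coverage to Structural Entropy

**Lemma 6.** *Consider a graph with $n_0$ vertices, none isolated, integer weights of total $W$, and sets whose union is $[m]$. Let $s\ge\max\{2W,(2mn_0^m)^m\}$ be an integer and put $U=s^m\log s$. There is an explicit weighted graph $G$ with at most $n_0s^m$ vertices such that:*

*(a) every tree $T$ of the original graph yields a tree of $G$ with the same height and cost at most $U(\mathrm{cov}(T)+2W)$;*

*(b) every tree of $G$ has cost at least $\frac U2(\min_T\mathrm{cov}(T)-4W)$.*

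*Proof.* For $x\in[s]^m$, let $v^x$ be the pair consisting of $v$ and the coordinates of $x$ outside $A_v$. These pairs are the vertices of $G$. For every edge $uv$ and every $x$, add weight $w_{uv}$ between $u^x$ and $v^x$. The degree of $v^x$ is $d_vs^{|A_v|}$, where $1\le d_v\le s$.

For (a), replace each node $S$ by the nodes

$$S^x=\{v^{x'}:v\in S,\ x'\text{ agrees with }x\text{ outside }A(S)\}.$$

They form an encoding tree, and $\mathrm{vol}(S^x)=\mathrm{vol}(S)s^{|A(S)|}\le s^{|A(S)|+1}$. Summing over edges and over $x$ proves (a).

For (b), fix a tree of $G$ and a tuple $v_1,\dots,v_m$ of original vertices. Put $a=|\bigcup_iA_{v_i}|$. Let $\mathcal B$ be the set of $x$ for which all the $v_i^x$ lie in one node of volume less than $s^{a-1}$. We claim that $\mathcal B$ has density at most $m\delta$, where $\delta=s^{-1/m}$.

Suppose otherwise. An *$i$-fiber* is a subset of $[s]^m$ obtained by fixing the coordinates outside $A_{v_i}$. Repeatedly remove the points of $\mathcal B$ in any fiber where they have density below $\delta$. This removes density at most $m\delta$, so some points remain.

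Associate with each remaining $x$ the maximal node of volume less than $s^{a-1}$ that contains all the $v_i^x$. Points in a common $i$-fiber share $v_i^x$, so they have the same node. Fix one such node $\alpha$, and let $x$ be uniform on its associated points. Writing $\mathrm{Ent}$ for Shannon entropy, the density of the fibers gives

$$\mathrm{Ent}\big(x_{A_{v_i}}\mid x_{[m]\setminus A_{v_i}}\big)\ge|A_{v_i}|\log s+\log\delta.$$

Let $B_i=A_{v_i}\setminus\bigcup_{i'<i}A_{v_{i'}}$. By the chain rule, the same inequality holds with $B_i$ in place of $A_{v_i}$. The sets $B_i$ are disjoint, so

$$\mathrm{Ent}(x)\ge\sum_i\mathrm{Ent}\big(x_{B_i}\mid x_{[m]\setminus B_i}\big)\ge(a-1)\log s.$$

Thus $\alpha$ has at least $s^{a-1}$ associated points. Each vertex $v_1^x\in\alpha$ accounts for at most $s^{|A_{v_1}|}$ of them and has at least that degree. Hence $\mathrm{vol}(\alpha)\ge s^{a-1}$. This contradiction proves the claim.

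By a union bound over the $n_0^m$ tuples, at least half of all $x$ belong to none of the sets $\mathcal B$. For such an $x$, let $T_x$ be the tree induced on the vertices $v^x$. The union of any node is already covered by $m$ of its vertices. Therefore

$$\mathrm{vol}(u^x\vee v^x)\ge s^{|A(u\vee v)|-1},$$

where $u\vee v$ is taken in $T_x$. The edges added for $x$ consequently cost at least $(\mathrm{cov}(T_x)-4W)\log s$. All other edges have nonnegative cost, which proves (b). ∎

*Proof of Theorem 3.* Choose $M>80C+32$ and apply Lemmas 4 and 5. Multiply the weights by their common denominator $Q$, which is polynomially bounded. Then $W\le2QN$. Apply Lemma 6 with the smallest admissible power of two $s$. Since $m=JN$ is constant, $G$ has polynomial size and polynomially bounded weights.

In the Yes case, a tree of height $K=N+1$ has cost at most $UQ(6JN+4N)\le10\,UQJN$. In the No case, every tree has cost at least

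$$\tfrac12UQ(MJN/4-8N)\ge(M/8-4)\,UQJN>10C\,UQJN.$$

Dividing by the volume of $G$ completes the proof. ∎

**Remark 3.** Under the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time ratio for $\mathcal H_K$ is finite for each $K$ and tends to infinity with $K$. Theorem 2 and Corollary 1 show that this barrier needs both large height and edge weights.

## 6 Conclusion

We used a thresholded message-passing operator to design an algorithm for structural entropy. The algorithm achieves a constant factor at every fixed height and $O(\log\log n)$ at every height, on all weighted graphs. Under the Unique Games Conjecture, every constant factor is NP-hard when the height is unrestricted. The upper bounds are unconditional, although their constants are large and we have not optimized the running time. The exact growth of the best ratio with the height remains open.
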